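# A Characterization of Second-Order Epiregularity under All Parametrizations in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parabolic approach to second-order optimality conditions in generalized semi-infinite programming requires the lower level optimal value function to be second-order directionally differentiable and second-order epiregular. We characterize the lower level problems for which this is so under every twice continuously differentiable parametrization. We assume uniformly bounded index sets, the Mangasarian–Fromovitz condition at all maximizers, and the constant rank condition at the nonisolated ones. Then second-order differentiability under all parametrizations already implies epiregularity. It holds if and only if every isolated maximizer satisfies the second-order sufficient condition with each of its multipliers, and every nonisolated maximizer has a unique multiplier and satisfies an error bound relative to the faces of the index set. Under linear independence of the active gradients, the criterion is quadratic growth on every face that contains a maximizer. No-gap optimality conditions follow for the whole class.

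**Mathematics Subject Classifications (2020):** 90C31, 90C34, 90C46.

**Key words:** generalized semi-infinite programming, optimal value function, second-order epiregularity, nonisolated maximizers, quadratic growth, error bound.

## 1. Introduction

We study the generalized semi-infinite problem

$$\text{Minimize } f(x)\ \text{ subject to } g(x,y)\le 0 \text{ for all } y\in Y(x), \tag{1.1}$$

where $x\in\mathbb R^n$ and

$$Y(x):=\{y\in\mathbb R^k \mid h_i(x,y)=0,\ i=1,\dots,p,\quad h_j(x,y)\le 0,\ j=p+1,\dots,q\}.$$

Its constraint can be written as $v(x)\le0$, with $v(x):=\sup_{y\in Y(x)}g(x,y)$. We take $x=0$ as the reference point and suppose that $v(0)=0$. The active indices then form the solution set $Y_0$ of the *lower level problem*

$$\text{Maximize } g(0,y)\ \text{ subject to } y\in Y(0). \tag{1.2}$$

Rückmann and Shapiro [18] showed that no-gap second-order conditions hold for (1.1) whenever $v$ is Lipschitz, second-order directionally differentiable and second-order epiregular. This dispenses with the finite reduction used in [8]. They treated two situations, each with a second-order sufficient condition for (1.2). In the first, $Y_0$ is finite and the multipliers are unique. In the second, $Y_0$ is a smooth manifold along which linear independence and strict complementarity hold. For isolated maximizers with nonunique multipliers, differentiability was known under a stronger second-order condition, and they left open whether $v$ is epiregular.

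Our goal is to find the exact range of this theory: *for which problems (1.2) does $v$ have the two properties, however the $C^2$ data depend on $x$?* Theorem 3.1 gives a necessary and sufficient condition. It assumes uniformly bounded index sets, the Mangasarian–Fromovitz constraint qualification (MFCQ) on $Y_0$, and the constant rank condition at nonisolated points of $Y_0$. If the linear independence constraint qualification (LICQ) holds on $Y_0$, the condition reads:

> The objective of (1.2) satisfies the quadratic growth condition on every face of $Y(0)$ that meets $Y_0$.

Thus $Y_0$ may have boundary, corners and branch points, and strict complementarity is not needed. Quadratic growth on $Y(0)$ alone is not enough. Under the same assumptions, any hypothesis on (1.2) that guarantees second-order differentiability for all $C^2$ parametrizations also guarantees epiregularity. The question of [18] is answered along the way (Proposition 4.1).

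Two restrictions should be noted. The necessity proof uses parametrizations of class $C^2$, the class considered in [18], and we do not claim necessity within smoother classes. Also, the constant rank assumption cannot simply be deleted (Example 7.2).

Section 2 recalls the abstract optimality conditions. Section 3 gives the assumptions and the characterization, which is proved in Sections 4 and 5. Section 6 derives the optimality conditions for (1.1), and Section 7 contains two examples.

For isolated maximizers, second-order expansions of $v$ with nonunique multipliers go back to [20, 2]; see [5, 6]. Our lower estimate and our upper estimate at isolated points follow those arguments. Nonisolated maximizers were studied in [19], for manifolds of solutions, and in [4], for convex problems. Upper and lower second-order derivatives of a given sup-function over a fixed index set were computed in [10]. Epiregularity originates in [3], and its verification in the two situations of [18] is in [6, Theorems 4.139 and 4.142]. It has since been used in bilevel programming [15, 12]. For minimax problems with coupled constraints, [14] builds calmness of the inner variable into the solution concept; Lemma 5.1 rests on showing that a property of this kind is forced. We know of no earlier necessary and sufficient condition on (1.2).

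## 2. Parabolic Optimality Conditions

Let $\psi$ be Lipschitz near $0\in\mathbb R^n$, with $\psi(0)=0$. It is *second-order directionally differentiable* at $0$ if for all $d,w$ there are real numbers $\psi'(0,d)$ and $\psi''(0;d,w)$ with

$$\psi(td+\tfrac12t^2w)=t\psi'(0,d)+\tfrac12t^2\psi''(0;d,w)+o(t^2),\qquad t\downarrow0 .$$

It is *second-order epiregular* at $0$ if, in addition, for every $d$ and all sequences $t_\nu\downarrow0$ and $w_\nu$ with $t_\nu w_\nu\to0$,

$$\psi(t_\nu d+\tfrac12t_\nu^2w_\nu)\ge t_\nu\psi'(0,d)+\tfrac12t_\nu^2\psi''(0;d,w_\nu)-o(t_\nu^2). \tag{2.1}$$

Both properties hold for $C^2$ functions and pass to finite maxima [15, Lemmas 2.2 and 2.4]. Put

$$C:=\{d\mid\psi'(0,d)\le0\},\qquad \Delta(d):=\inf_w\psi''(0;d,w).$$

PROPOSITION 2.1 ([18, Section 2]). *Let $\psi$ be second-order directionally differentiable at $0$. If $0$ is a local minimizer, then $\psi'(0,\cdot)\ge0$ and $\Delta\ge0$ on $C$. If $\psi$ is second-order epiregular, then $\psi(x)\ge\varepsilon\|x\|^2$ near $0$ for some $\varepsilon>0$ if and only if*

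$$\psi'(0,\cdot)\ge0\quad\text{and}\quad\Delta(d)>0\ \text{ for all } d\in C\setminus\{0\}. \tag{2.2}$$

## 3. Assumptions and Main Result

We regard the data $g^0=g(0,\cdot)$ and $h^0=h(0,\cdot)$ of (1.2) as fixed. Let $E:=\{1,\dots,p\}$, and let $I(y)$ be the set of inequality constraints active at $y\in Y(0)$. The following is assumed throughout.

(A1) The functions $g^0,h^0_1,\dots,h^0_q$ are twice continuously differentiable.

(A2) The set $Y(0)$ is nonempty and compact, and (1.2) has optimal value $0$.

(A3) MFCQ holds at every point of $Y_0$.

(A4) If $\bar y$ is a nonisolated point of $Y_0$, then for each $J\subset E\cup I(\bar y)$ the family $\{\nabla h^0_j(y)\}_{j\in J}$ has constant rank for $y$ near $\bar y$.

Assumption (A4) is the condition of Janin [9]. It is void if $Y_0$ is finite, and it holds under LICQ and for affine $h^0$.

A *parametrization* of (1.2) is a choice of $n$ and of $C^2$ functions $g,h$ on $\mathbb R^n\times\mathbb R^k$ such that $g(0,\cdot)=g^0$, $h(0,\cdot)=h^0$, and the sets $Y(x)$ are uniformly bounded for $x$ near $0$.

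Let $L(x,y,\alpha):=g(x,y)-\alpha^Th(x,y)$, and let $A(y)$ be the set of Lagrange multipliers of (1.2) at $y\in Y_0$. If $A(y)=\{\alpha\}$, put $I_+(y):=\{j\in I(y)\mid\alpha_j>0\}$. The symbols $D$ and $D^2$ denote derivatives with respect to $(x,y)$, and $D^2L[d,\zeta]^2$ is the value of the Hessian form at $(d,\zeta)$.

For $y\in Y_0$ and $d\in\mathbb R^n$ consider the linear program

$$\begin{aligned}&\text{Maximize}_\zeta\ \ Dg(0,y)(d,\zeta)\\ &\text{subject to } Dh_i(0,y)(d,\zeta)=0,\ i\in E,\qquad Dh_j(0,y)(d,\zeta)\le0,\ j\in I(y).\end{aligned} \tag{3.1}$$

By duality its value is

$$c(y,d):=\min_{\alpha\in A(y)}d^T\nabla_xL(0,y,\alpha).$$

Let $Z(y,d)$ be the solution set of (3.1), and let $A(y,d)$ be the set of minimizing multipliers. The *critical cone* $Z(y):=Z(y,0)$ depends only on (1.2) and is the recession cone of $Z(y,d)$. Define

$$\vartheta(d):=\sup_{y\in Y_0}c(y,d),\qquad Y_1(d):=\{y\in Y_0\mid c(y,d)=\vartheta(d)\},$$

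$$\Xi(y,d,w,\zeta):=\min_{\alpha\in A(y,d)}\big\{w^T\nabla_xL(0,y,\alpha)+D^2L(0,y,\alpha)[d,\zeta]^2\big\}.$$

When $\bar y\in Y_0$ is fixed, we write $Q_\alpha(\zeta):=\zeta^T\nabla^2_{yy}L(0,\bar y,\alpha)\zeta$. We use three known facts.

(P1) If a $C^1$ system of equations and inequalities satisfies MFCQ at a solution, then near that solution the distance to the solution set is at most a constant times the constraint violation. This holds uniformly under small changes of the parameters and right-hand sides [16].

(P2) The sets $A(y)$, $y\in Y_0$, are nonempty, uniformly bounded polytopes, and $A(\cdot)$ has closed graph. The function $v$ is Lipschitz near $0$. Maximizers of $g(x,\cdot)$ on $Y(x)$ exist for small $x$ and accumulate only in $Y_0$ as $x\to0$ [7, 6].

(P3) At a maximizer $\bar y$ satisfying the constant rank condition, $Q_\alpha\le0$ on $Z(\bar y)$ for every $\alpha\in A(\bar y)$ [1].

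For $B\subset\{p+1,\dots,q\}$ we call $Y_B:=\{y\in Y(0)\mid h^0_j(y)=0,\ j\in B\}$ a *face* of $Y(0)$. The characterization consists of three conditions on (1.2).

(C1) At every isolated point $\bar y$ of $Y_0$, we have $Q_\alpha(\zeta)<0$ for all $\alpha\in A(\bar y)$ and $\zeta\in Z(\bar y)\setminus\{0\}$.

(C2) At every nonisolated point of $Y_0$ the multiplier is unique.

(C3) For every nonisolated point $\bar y$ of $Y_0$ there is $K$ such that, for all $B\subset I(\bar y)$ and all $y\in Y(0)$ near $\bar y$,

$$\operatorname{dist}(y,Y_0\cap Y_B)\le K\Big(|g^0(y)|^{1/2}+\sum_{j\in B}|h^0_j(y)|\Big).$$

Condition (C1) is Robinson's second-order condition [17]. By the triangle inequality, the estimate in (C3) is equivalent, up to the value of $K$, to the two estimates

$$\operatorname{dist}(y,Y_0)\le K|g^0(y)|^{1/2},\qquad y\in Y(0)\text{ near }\bar y, \tag{3.2}$$

$$\operatorname{dist}(y,Y_0\cap Y_B)\le K\sum_{j\in B}|h^0_j(y)|,\qquad y\in Y_0\text{ near }\bar y,\ B\subset I(\bar y). \tag{3.3}$$

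THEOREM 3.1. *Under (A1)–(A4) the following statements are equivalent.*

(a) *For every parametrization with $n=1$ there are real numbers $v_1,v_2$ such that $v(t)=tv_1+\frac12t^2v_2+o(t^2)$ as $t\downarrow0$.*

(b) *For every parametrization, $v$ is second-order directionally differentiable and second-order epiregular at $0$.*

(c) *Conditions (C1)–(C3) hold.*

*In that case, for every parametrization,*

$$v'(0,d)=\vartheta(d),\qquad v''(0;d,w)=\max\{\Xi(y,d,w,\zeta)\mid y\in Y_1(d),\ \zeta\in Z(y,d)\}. \tag{3.4}$$

Clearly (b) implies (a). Section 4 shows that (c) implies (b) and (3.4), and Section 5 shows that (a) implies (c). We first record two special cases.

COROLLARY 3.1. *Suppose that (A1) and (A2) hold and that LICQ holds on $Y_0$. Then (a) and (b) are equivalent to the existence of $\varepsilon>0$ such that, for every face $Y_B$ meeting $Y_0$,*

$$g^0(y)\le-\varepsilon\operatorname{dist}(y,Y_0\cap Y_B)^2\qquad\text{for all }y\in Y_B. \tag{3.5}$$

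*Proof.* Conditions (C1) and (C3) give (3.5) near each point of $Y_0\cap Y_B$, and hence on $Y_B$ by compactness.

Conversely, assume (3.5). LICQ gives (C2). The case $B=\emptyset$ gives (3.2). It also gives (C1), since under LICQ quadratic growth at an isolated maximizer is equivalent to the second-order sufficient condition [6].

For (3.3), let $y\in Y_0$ be near $\bar y$, with multiplier $\alpha$, and put $\rho:=\sum_{j\in B}|h^0_j(y)|$. By LICQ there is $\hat y\in Y_B$ with $\|\hat y-y\|=O(\rho)$ and $h^0_j(\hat y)=h^0_j(y)$ for $j\in I(\bar y)\setminus B$. Then $g^0(\hat y)=L(0,\hat y,\alpha)=O(\rho^2)$, and (3.5) at $\hat y$ gives (3.3). □

COROLLARY 3.2. *Suppose that (A2) and (A3) hold, $h^0$ is affine and $g^0$ is quadratic, not necessarily concave. Then (a) and (b) are equivalent to (C2). If (1.2) is a linear program, they hold if and only if its primal or its dual solution is unique.*

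*Proof.* Luo and Sturm [13] proved that, on a polytope, the distance to the nonempty set of zeros of a quadratic function $\phi$ in that polytope is at most a constant times $|\phi|^{1/2}$. Taking $\phi=g^0-\sum_{j\in B}(h^0_j)^2$ gives the estimate of (C3) at every point of $Y_0$. At an isolated point this yields (C1), because $\bar y+s\zeta$ is feasible for $\zeta\in Z(\bar y)$ and small $s>0$. For a linear program, $Y_0$ is convex and $A(y)$ is the dual solution set. □

## 4. Sufficiency

Fix a parametrization. We prove slightly more than is needed, replacing (C1) by the directional second-order condition of [20, 5], imposed in all directions.

(C1′) For every isolated point $\bar y$ of $Y_0$, every $d\in\mathbb R^n$ and every $\zeta\in Z(\bar y)\setminus\{0\}$, there is $\alpha\in A(\bar y,d)$ with $Q_\alpha(\zeta)<0$.

PROPOSITION 4.1. *Under (A1)–(A4), (C1′), (C2) and (C3), the function $v$ is second-order directionally differentiable and second-order epiregular at $0$, and (3.4) holds.*

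For finite $Y_0$, conditions (A4), (C2) and (C3) are void. The proposition then answers affirmatively the question in [18, Section 4], with the second-order condition mentioned there understood as (C1′).

In the proofs we pass to subsequences without relabelling, and we often omit the index $\nu$ from scalar sequences. The first lemma uses only (A1)–(A3).

LEMMA 4.1. *Let $y\in Y_0$, $\zeta\in Z(y,d)$, $t=t_\nu\downarrow0$ and $tw_\nu\to0$. Then*

$$v(td+\tfrac12t^2w_\nu)\ge t\,c(y,d)+\tfrac12t^2\,\Xi(y,d,w_\nu,\zeta)-o(t^2).$$

*Proof.* All derivatives are taken at $(0,y)$. Let $I_\zeta:=\{j\in I(y)\mid Dh_j(d,\zeta)=0\}$. Maximize $Dg(w_\nu,z)+D^2g[d,\zeta]^2$ over those $z$ for which $Dh_j(w_\nu,z)+D^2h_j[d,\zeta]^2$ is zero for $j\in E$ and nonpositive for $j\in I_\zeta$.

This linear program is feasible by MFCQ. By complementary slackness in (3.1), its dual feasible set is $A(y,d)$, so its value is $\Xi(y,d,w_\nu,\zeta)$. Its matrix is fixed, so it has a solution $z_\nu=O(1+\|w_\nu\|)$.

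Since $tz_\nu\to0$, Taylor's formula shows that $y+t\zeta+\frac12t^2z_\nu$ violates the constraints by $o(t^2)$ and has the asserted objective value. Now apply (P1). □

In the rest of this section the hypotheses of Proposition 4.1 are in force.

LEMMA 4.2. *Let $\bar y$ be a nonisolated point of $Y_0$ with multiplier $\bar\alpha$, and let $y_\nu\in Y_0$ converge to $\bar y$. For large $\nu$ the point $y_\nu$ has a unique multiplier $\alpha_\nu$, and $\alpha_\nu\to\bar\alpha$. If $I(y_\nu)=I'$ and $I_+(y_\nu)=I'_+$ for all $\nu$, then the system*

$$h_j=0,\ j\in E\cup I'_+,\qquad h_j\le0,\ j\in I'\setminus I'_+ \tag{4.1}$$

*satisfies MFCQ with respect to $y$ at $(0,\bar y)$.*

*Proof.* By (P2), any choice of $\alpha_\nu\in A(y_\nu)$ converges to $\bar\alpha$. For uniqueness it suffices, by (C2), to show that $y_\nu$ is eventually nonisolated.

Suppose that all $y_\nu$ are isolated, with $I(y_\nu)=I'$ and $(y_\nu-\bar y)/\|y_\nu-\bar y\|\to\tau$. The function $L(0,\cdot,\alpha_\nu)$ vanishes at $\bar y$ and $y_\nu$ and is stationary at $y_\nu$. Hence $Q_{\bar\alpha}(\tau)=0$.

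By (A4), the equations $h^0_j=0$, $j\in E\cup I'$, define a manifold near $\bar y$. It contains $\bar y$ and $y_\nu$, so $\tau$ is tangent to it at $\bar y$. Choose points $z_\nu=y_\nu+s_\nu\tau+o(s_\nu)$ on it, with $s_\nu\downarrow0$ so small that $z_\nu\in Y(0)$ and $y_\nu$ is the point of $Y_0$ nearest to $z_\nu$. Then $g^0(z_\nu)=L(0,z_\nu,\alpha_\nu)=o(s_\nu^2)$, contradicting (3.2).

The last assertion is a limiting form of the criterion in [11]. If it fails, there is $\mu\ne0$, supported in $E\cup I'$ and nonnegative on $I'\setminus I'_+$, with $\sum_j\mu_j\nabla h^0_j(\bar y)=0$. Apply (A4) to the support of $\mu$. It gives $\mu^\nu\to\mu$, with the same support, such that $\sum_j\mu^\nu_j\nabla h^0_j(y_\nu)=0$. Then $\alpha_\nu+\lambda\mu^\nu\in A(y_\nu)$ for small $\lambda>0$, contradicting uniqueness. □

The next lemma is the main step. A nearly optimal point may lie much farther than $O(t)$ from its limit $\bar y$, where fewer constraints are active. We transfer its second-order value to $\bar y$ by passing through successively smaller faces.

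LEMMA 4.3. *Let $\bar y$ be a nonisolated point of $Y_0$, let $t=t_\nu\downarrow0$, and let $x_\nu=td+\frac12t^2w$. Suppose that $y_\nu\in Y(x_\nu)$, $y_\nu\to\bar y$ and*

$$g(x_\nu,y_\nu)\ge t\vartheta(d)-O(t^2). \tag{4.2}$$

*Then $\bar y\in Y_1(d)$, and there is $\zeta^*\in Z(\bar y,d)$ such that, along a subsequence,*

$$g(x_\nu,y_\nu)\le t\vartheta(d)+\tfrac12t^2\,\Xi(\bar y,d,w,\zeta^*)+o(t^2). \tag{4.3}$$

*Moreover, for $j\in I(\bar y)$ the number $Dh_j(0,\bar y)(d,\zeta^*)$ is zero if $h_j(x_\nu,y_\nu)=o(t)$, and negative if $h_j(x_\nu,y_\nu)/t\to-\infty$.*

*Proof.* Let $\bar\alpha$ be the multiplier at $\bar y$. Write $\vartheta=\vartheta(d)$, $H:=D^2L(0,\bar y,\bar\alpha)$ and $Q:=Q_{\bar\alpha}$.

*Step 1: $y_\nu$ lies within $O(t)$ of $Y_0$.* Put $\sigma:=t+\operatorname{dist}(y_\nu,Y_0)$. We may assume that $h_j(x_\nu,y_\nu)/\sigma$ converges in $[-\infty,0]$ for each $j\in I(\bar y)$. Let $B$ be the set of those $j$ for which the limit is finite.

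Applying (3.3) to a point of $Y_0$ nearest to $y_\nu$, we find $y'_\nu\in Y_0\cap Y_B$ with $\|y_\nu-y'_\nu\|=O(\sigma)$. Then $I(y'_\nu)=B$, and $h^0_j(y'_\nu)/\sigma\to-\infty$ for $j\in I(\bar y)\setminus B$. Let $\alpha'_\nu$ be the multiplier at $y'_\nu$. We may assume that $I_+(y'_\nu)$ is constant.

By Lemma 4.2 and (P1) there is $\hat y_\nu=y_\nu+O(t)$ such that $h^0_j(\hat y_\nu)=h_j(x_\nu,y_\nu)$ for $j\in E\cup I_+(y'_\nu)$, and $h^0_j(\hat y_\nu)\le0$ for the other $j\in B$. The remaining constraints have slack much larger than $t$, so $\hat y_\nu\in Y(0)$. Since $\nabla_yL(0,y'_\nu,\alpha'_\nu)=0$,

$$g(x_\nu,y_\nu)-g^0(\hat y_\nu)=L(x_\nu,y_\nu,\alpha'_\nu)-L(0,\hat y_\nu,\alpha'_\nu)=t\,c(y'_\nu,d)+O(t\sigma).$$

With (4.2) and $c(y'_\nu,d)\le\vartheta$, this gives $|g^0(\hat y_\nu)|=O(t\sigma)$. By (3.2), $\sigma^2=O(t\sigma)$. Thus $\sigma=O(t)$.

We may now assume that $\zeta_\nu:=(y_\nu-y'_\nu)/t\to\zeta$. Expanding the right-hand side of $g(x_\nu,y_\nu)\le L(x_\nu,y_\nu,\alpha'_\nu)$ at $(0,y'_\nu)$ gives

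$$g(x_\nu,y_\nu)\le t\vartheta+\tfrac12t^2\big(w^T\nabla_xL(0,\bar y,\bar\alpha)+H[d,\zeta]^2\big)+o(t^2). \tag{4.4}$$

Also $Dh_j(0,\bar y)(d,\zeta)=\lim h_j(x_\nu,y_\nu)/t$ for $j\in B$. With $\delta:=t$, the data $(y'_\nu,B,\zeta_\nu,\delta)$ have the following two properties.

(i) We have $y'_\nu\in Y_0$, $y'_\nu\to\bar y$, $I(y'_\nu)=B$ and $\delta\to0$. Moreover $h^0_j(y'_\nu)/\delta\to-\infty$ for $j\in I(\bar y)\setminus B$.

(ii) The vectors $\zeta_\nu$ converge. In problem (3.1) at $y'_\nu$, they violate the constraints by $O(\delta)$ and have objective value at least $\vartheta-O(\delta)$.

*Step 2: enlarging $B$.* Suppose that (i) and (ii) hold, $\zeta_\nu\to\zeta$, and $B\ne I(\bar y)$. Put

$$\rho:=\min_{j\in I(\bar y)\setminus B}|h^0_j(y'_\nu)|,$$

so that $\rho\to0$ and $\delta=o(\rho)$. We may assume that $|h^0_j(y'_\nu)|/\rho$ is bounded for $j$ in a nonempty set $P\subset I(\bar y)\setminus B$, and tends to infinity for the other $j\in I(\bar y)\setminus B$.

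By (3.3) there is $y''_\nu\in Y_0$ with $I(y''_\nu)=B\cup P$ and $\|y'_\nu-y''_\nu\|=O(\rho)$. Let $\tau_\nu:=(y'_\nu-y''_\nu)/\rho\to\tau$. The functions $g^0$ and $h^0_j$, $j\in E\cup B$, vanish at both points. Therefore

$$\tau_\nu^T\nabla g^0(y''_\nu)=O(\rho),\qquad \tau_\nu^T\nabla h^0_j(y''_\nu)=O(\rho),\quad j\in E\cup B. \tag{4.5}$$

For $j\in P$ we have $\tau^T\nabla h^0_j(\bar y)\le-1$.

Let $\alpha'_\nu$ and $\alpha''_\nu$ be the multipliers at $y'_\nu$ and $y''_\nu$. Expanding the identity $L(0,y''_\nu,\alpha'_\nu)=0$ at $y'_\nu$ gives $Q(\tau)=0$. Expanding at $y''_\nu$ then gives

$$\sum_{j\in P}\alpha''_{\nu,j}\,|h^0_j(y'_\nu)|=L(0,y'_\nu,\alpha''_\nu)=o(\rho^2).$$

Hence $\alpha''_{\nu,j}=o(\rho)$ for $j\in P$.

Consider $\varphi_\nu(y):=DL(0,y,\alpha''_\nu)(d,\zeta_\nu)$. We have $\varphi_\nu(y''_\nu)=c(y''_\nu,d)\le\vartheta$. By (ii) and the bound just obtained, $\varphi_\nu(y'_\nu)\ge\vartheta-o(\rho)$. Dividing the difference by $\rho$ and passing to the limit, we get $(d,\zeta)^TH\,(0,\tau)\ge0$. Since $Q(\tau)=0$, it follows that

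$$H[d,\zeta+M\tau]^2\ge H[d,\zeta]^2\qquad\text{for all }M\ge0. \tag{4.6}$$

Choose $M$ so large that $Dh_j(0,\bar y)(d,\zeta+M\tau)<0$ for $j\in P$. By (4.5), the data $(y''_\nu,\,B\cup P,\,\zeta_\nu+M\tau_\nu,\,\rho)$ again satisfy (i) and (ii). Also by (4.5), replacing $\zeta$ by $\zeta+M\tau$ does not change $Dh_j(0,\bar y)(d,\zeta)$ for $j\in B$.

*Step 3: conclusion.* After finitely many applications of Step 2 we reach $B=I(\bar y)$. By (ii), the final limit $\zeta^*$ is feasible for (3.1) at $\bar y$, with objective value at least $\vartheta$. Thus $\bar y\in Y_1(d)$ and $\zeta^*\in Z(\bar y,d)$. Inequality (4.3) follows from (4.4) and (4.6).

For $j$ in the initial set $B$, the number $Dh_j(0,\bar y)(d,\zeta^*)$ equals $\lim h_j(x_\nu,y_\nu)/t$. For every other $j\in I(\bar y)$ it became negative when $j$ was added, and did not change afterwards. □

*Proof of Proposition 4.1.* By (P2) and (C2), $c(\cdot,d)$ is continuous on $Y_0$. Hence $Y_1(d)$ is nonempty and compact.

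*Differentiability.* Let $x_\nu=td+\frac12t^2w$ with $t=t_\nu\downarrow0$, and let $y_\nu$ be corresponding maximizers, with $y_\nu\to\bar y\in Y_0$. Lemma 4.1 gives (4.2). We claim that $\bar y\in Y_1(d)$ and that (4.3) holds along a subsequence for some $\zeta^*\in Z(\bar y,d)$. For nonisolated $\bar y$ this is Lemma 4.3.

Let $\bar y$ be isolated, and put $s:=\|y_\nu-\bar y\|$. If $s/t\to\infty$ along a subsequence, we may assume that $(y_\nu-\bar y)/s\to u\in Z(\bar y)\setminus\{0\}$. For every $\alpha\in A(\bar y,d)$,

$$g(x_\nu,y_\nu)\le L(x_\nu,y_\nu,\alpha)\le t\vartheta(d)+\tfrac12s^2Q_\alpha(u)+o(s^2).$$

By (4.2), $Q_\alpha(u)\ge0$, contradicting (C1′). So we may assume that $(y_\nu-\bar y)/t\to\zeta^*$. By (4.2), $\bar y\in Y_1(d)$ and $\zeta^*\in Z(\bar y,d)$. The inequalities $g\le L(\cdot,\cdot,\alpha)$, $\alpha\in A(\bar y,d)$, now give (4.3).

The claim and Lemma 4.1 together prove (3.4), including finiteness and attainment of the maximum.

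*Epiregularity.* Let $x_\nu=td+\frac12t^2w_\nu$ with $tw_\nu\to0$. Let $(y_\nu,\zeta_\nu)$ attain the maximum in (3.4) for $w_\nu$, with $y_\nu\to\bar y\in Y_1(d)$. It suffices to verify (2.1) along a subsequence.

Suppose first that $\bar y$ is isolated, so that $y_\nu=\bar y$. Let $m_\nu$ be the minimum of $w_\nu^T\nabla_xL(0,\bar y,\alpha)$ over $\alpha\in A(\bar y,d)$. It is attained on a face of this polytope, which we may take independent of $\nu$. That face equals $A(\bar y,d+\varepsilon w_\nu)$ for small $\varepsilon>0$.

Comparison with a fixed element of $Z(\bar y,d)$ shows that $\Xi(\bar y,d,w_\nu,\zeta_\nu)-m_\nu$ is bounded below. If $\|\zeta_\nu\|\to\infty$ and $\zeta_\nu/\|\zeta_\nu\|\to u\in Z(\bar y)$, then (C1′) provides $\alpha$ in that face with $Q_\alpha(u)<0$, and the same difference tends to $-\infty$. Hence we may assume that $\zeta_\nu\to\zeta$. Replacing $\zeta_\nu$ by $\zeta$ changes $\Xi$ by $o(1)$, uniformly in $w_\nu$. Lemma 4.1 now gives (2.1).

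Suppose next that $\bar y$ is nonisolated. We may assume that $I(y_\nu)=I'$ and $I_+(y_\nu)=I'_+$ are constant, and we use the notation of Lemma 4.2. Put $\xi_\nu:=D^2L(0,y_\nu,\alpha_\nu)[d,\zeta_\nu]^2$, which is the maximum of this form over $Z(y_\nu,d)$. The set $Z(y_\nu,d)$ is defined by the linearization of (4.1) at $(0,y_\nu)$. By Lemma 4.2 it contains points that are bounded uniformly in $\nu$. So $\xi_\nu$ is bounded below.

For fixed large $\nu$ and $s\downarrow0$, (P1) provides points $z=y_\nu+s\zeta_\nu+o(s)$ that solve (4.1) at $x=sd$. They belong to $Y(sd)$ and satisfy

$$g(sd,z)=L(sd,z,\alpha_\nu)=s\vartheta(d)+\tfrac12s^2\xi_\nu+o(s^2).$$

Choose $s=s_\nu\downarrow0$ so small that the remainder is at most $s^2/\nu$ in absolute value, $\|z-y_\nu\|\le1/\nu$, and $h_j(sd,z)\le-\nu s$ for $j\in I(\bar y)\setminus I'$. Apply Lemma 4.3 to these points, with $w=0$. It gives $\zeta^*\in Z(\bar y,d)$ with

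$$\xi_\nu\le D^2L(0,\bar y,\bar\alpha)[d,\zeta^*]^2+o(1). \tag{4.7}$$

In addition, $Dh_j(0,\bar y)(d,\zeta^*)$ is zero on $E\cup I'_+$, nonpositive on $I'$, and negative on $I(\bar y)\setminus I'$.

We return to $x_\nu$. The point $y_\nu+t\zeta^*$ violates (4.1) at $x=x_\nu$ by $o(t)$. By (P1), that system has a solution $\tilde y_\nu=y_\nu+t\zeta^*+o(t)$. The strict inequalities on $I(\bar y)\setminus I'$ imply that $\tilde y_\nu\in Y(x_\nu)$. Expanding at $(0,y_\nu)$, we obtain

$$\begin{aligned}v(x_\nu)&\ge g(x_\nu,\tilde y_\nu)=L(x_\nu,\tilde y_\nu,\alpha_\nu)\\ &=t\vartheta(d)+\tfrac12t^2\big(w_\nu^T\nabla_xL(0,y_\nu,\alpha_\nu)+D^2L(0,\bar y,\bar\alpha)[d,\zeta^*]^2\big)+o(t^2).\end{aligned}$$

Together with (4.7) this is (2.1). □

## 5. Necessity

In this section we assume statement (a) of Theorem 3.1. The parameter is a scalar $t$, and $c(y):=c(y,1)$. Every perturbation of $h^0$ below is understood to be multiplied by a smooth compactly supported function of $y$ that equals $1$ near $Y(0)$. This keeps the sets $Y(t)$ uniformly bounded and affects no computation.

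We use sums of bumps at widely separated scales, as in the classical gliding hump argument. Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $a\in\mathbb R^k$ and $0<r\le1$ put

$$\pi^+_{a,r}(t,y):=t\,\kappa(t/r)\,\kappa(\|y-a\|/r),\qquad \pi^-_{a,r}(t,y):=t\,\kappa(t/r)\big(1-\kappa(\|y-a\|/r)\big).$$

These functions vanish at $t=0$, are nonnegative for $t\ge0$, and have $C^2$ norm $O(1/r)$. Thus a series $\sum_i b_i\pi^\pm_{a_i,r_i}$ with $b_i>0$ converges in $C^2$ whenever $\sum_i b_i/r_i<\infty$.

LEMMA 5.1. *Suppose that a one-dimensional parametrization and a point $\bar y\in Y_0$ satisfy $c\le0$ on $Y_0$ and $c(\bar y)=0$. Then*

$$\xi:=\sup_{\zeta\in Z(\bar y,1)}\Xi(\bar y,1,0,\zeta)$$

*is finite. Moreover, if $t_\nu\downarrow0$, $y_\nu\in Y(t_\nu)$ and $y_\nu\to\bar y$, then $\limsup 2g(t_\nu,y_\nu)/t_\nu^2\le\xi$.*

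*Proof.* Such sequences exist by (P1); fix one. There is a smooth $\gamma\ge0$ that vanishes only at $\bar y$ and satisfies $\gamma(y_\nu)\le t_\nu^2$. To obtain it, sum a locally finite, compactly supported partition of unity on $\mathbb R^k\setminus\{\bar y\}$ with sufficiently small positive weights. Replacing $g$ by $g-t\gamma(y)$ changes neither $\xi$ nor the upper limit. So we may assume that $c<0$ on $Y_0\setminus\{\bar y\}$.

Let $z_\nu$ be maximizers for $t_\nu$, and let $\hat y\in Y_0$ be an accumulation point of them.

*Claim.* For every $\varepsilon>0$ there is $R$ such that, for arbitrarily small $t>0$, some $y\in Y(t)$ satisfies

$$\|y-\hat y\|\le Rt,\qquad g(t,y)>v(t)-\varepsilon t^2. \tag{5.1}$$

Suppose that the claim fails for some $\varepsilon$. For $i=1,2,\dots$ choose alternately numbers $s_i>0$ and increasing indices $\nu_i$ such that:

- $r_i:=2^is_i\le1$, and no $y\in Y(s_i)$ satisfies (5.1) with $t=s_i$ and $R=2^i$;
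- $\|z_{\nu_i}-\hat y\|\le r_l/2$ for all $l\le i$;
- $s_{i+1}\le\min\{s_i/2,\ t_{\nu_i}^2\}$.

Let $\tilde v\le v$ be the optimal value function, for $t\ge0$, of the $C^2$ objective $g-\varepsilon\sum_i s_i\pi^-_{\hat y,r_i}$.

At $t=s_i$, feasible points within distance $r_i$ of $\hat y$ have $g\le v(s_i)-\varepsilon s_i^2$. All other points are penalized by at least $\varepsilon s_i^2$. Hence $v(s_i)-\tilde v(s_i)\ge\varepsilon s_i^2$.

At $t=t_{\nu_i}$, the penalty at $z_{\nu_i}$ is at most $\varepsilon t\sum_{l>i}s_l\le2\varepsilon t^3$. Hence $0\le v(t)-\tilde v(t)\le2\varepsilon t^3$ along this sequence.

By (a), both $v$ and $\tilde v$ have second-order expansions. The second estimate forces their coefficients to agree, contradicting the first. The claim is proved.

Write $v(t)=tv_1+\frac12t^2v_2+o(t^2)$. Lemma 4.1 at $\bar y$ gives $v_1\ge0$. Take points satisfying (5.1) with $t\to0$ and $(y-\hat y)/t\to\zeta$. Then $\zeta$ is feasible for (3.1) at $\hat y$, with objective value $v_1$. Hence $c(\hat y)\ge v_1\ge0$. It follows that $\hat y=\bar y$, $v_1=0$ and $\zeta\in Z(\bar y,1)$.

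The inequalities $g\le L(\cdot,\cdot,\alpha)$, $\alpha\in A(\bar y,1)$, now give $v_2-2\varepsilon\le\Xi(\bar y,1,0,\zeta)\le\xi$. Lemma 4.1 gives $\xi\le v_2$. Thus $\xi=v_2$, and both assertions follow. □

*Proof that (a) implies (c).* For each condition we construct a parametrization that would contradict Lemma 5.1 if the condition failed.

*Condition (C1).* Suppose that $\bar y$ is isolated and $Q_{\alpha^*}(u)\ge0$ for some $\alpha^*\in A(\bar y)$ and $u\in Z(\bar y)\setminus\{0\}$. We may take $\alpha^*$ to be a vertex. Choose $e\in\mathbb R^q$ such that $\alpha^*$ is the only minimizer of $\alpha^Te$ on $A(\bar y)$. For $b\in\mathbb R^k$ and $M>0$ put

$$h:=h^0-te,\qquad g:=g^0+t\big(b^T(y-\bar y)-M\|y-\bar y\|^2-e^T\alpha^*\big).$$

Then $c(\bar y)=0$, $A(\bar y,1)=\{\alpha^*\}$ and $\Xi(\bar y,1,0,\zeta)=2b^T\zeta+Q_{\alpha^*}(\zeta)$. The set $Z(\bar y,1)$ does not depend on $b$ or $M$, and it contains a ray with direction $u$. If $b$ is a large positive multiple of $u$, then $\Xi$ is unbounded above on this ray. Since $\bar y$ is isolated, a large $M$ makes $c\le0$ on $Y_0$. This contradicts the finiteness of $\xi$.

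From now on $\bar y$ is nonisolated, so (P3) applies.

*Condition (C2).* Suppose that $A(\bar y)$ is not a singleton. Choose an affine function $\ell(\alpha)=e_0+\alpha^Te$ that maps $A(\bar y)$ onto $[-1,1]$. If the points $y\in Y_0$ with $\ell>0$ on all of $A(y)$ accumulate at $\bar y$, replace $\ell$ by $-\ell$.

In either case, by (P2), there are points $y_\nu\in Y_0$ converging to $\bar y$, with open neighborhoods $U_\nu\not\ni\bar y$, such that $\min_{A(y)}\ell\le0$ for all $y\in Y_0\cap U_\nu$. Let $b\ge0$ be a smooth function that is positive exactly on $\bigcup_\nu U_\nu$. Then $b(\bar y)=0$ and $\nabla b(\bar y)=0$. Put

$$g:=g^0+(tb(y)-t^2)e_0,\qquad h:=h^0-(tb(y)-t^2)e.$$

We have $c(y)=b(y)\min_{A(y)}\ell\le0$ and $c(\bar y)=0$. By (P3),

$$\xi=\sup_{\zeta\in Z(\bar y)}\ \min_{\alpha\in A(\bar y)}\{Q_\alpha(\zeta)-2\ell(\alpha)\}\le-2.$$

But for $t_\nu:=b(y_\nu)\to0$ we have $y_\nu\in Y(t_\nu)$ and $g(t_\nu,y_\nu)=0$. This contradicts Lemma 5.1. We write $\bar\alpha$ for the unique multiplier at $\bar y$.

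*Estimate (3.2).* If it fails, there are $y_\nu\in Y(0)\setminus Y_0$ converging to $\bar y$ such that $t_\nu:=|g^0(y_\nu)|^{1/2}$ and $r_\nu:=\frac12\operatorname{dist}(y_\nu,Y_0)$ satisfy $t_\nu/r_\nu\le2^{-\nu}$. Put

$$g:=g^0+\sum_\nu2t_\nu\,\pi^+_{y_\nu,r_\nu},\qquad h:=h^0.$$

Every summand vanishes near $\{0\}\times Y_0$. Hence $c=0$ on $Y_0$, and $\xi=0$ by (P3). But $g(t_\nu,y_\nu)\ge t_\nu^2$, contradicting Lemma 5.1.

*Estimate (3.3).* Suppose that it fails for some $B\subset I(\bar y)$, and put $\rho:=-\sum_{j\in B}h^0_j$. There are $z_\nu\in Y_0$ converging to $\bar y$ such that

$$0<\rho(z_\nu)\le\tfrac12\varepsilon_\nu\operatorname{dist}(z_\nu,Y_0\cap Y_B),\qquad\varepsilon_\nu:=4^{-\nu}.$$

As in Ekeland's principle, let $y_\nu$ minimize $\rho+\varepsilon_\nu\|\cdot-z_\nu\|$ over $Y_0$. Then $\|y_\nu-z_\nu\|\le\frac12\operatorname{dist}(z_\nu,Y_0\cap Y_B)$. Hence $y_\nu\to\bar y$ and $t_\nu:=\rho(y_\nu)>0$. Moreover,

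$$\rho(y)\ge t_\nu-\varepsilon_\nu\|y-y_\nu\|\qquad\text{for all }y\in Y_0. \tag{5.2}$$

Put $r_\nu:=t_\nu/(2\varepsilon_\nu)$. Taking $y=\bar y$ in (5.2) gives $r_\nu\le\frac12\|y_\nu-\bar y\|$. So we may assume that the closed balls with centers $y_\nu$ and radii $r_\nu$ are disjoint, and none of them contains $\bar y$. By (5.2), $\rho\ge t_\nu/2$ on the part of $Y_0$ in the $\nu$th ball.

We may also assume that $e_j:=\lim|h^0_j(y_\nu)|/t_\nu$ exists for $j\in B$. Put $e_j:=0$ for $j\notin B$. Then $e\ge0$ and $\sum_je_j=1$. By (P2), the constraints in $I_+(\bar y)$ are active on $Y_0$ near $\bar y$, so $\bar\alpha^Te=0$. Define

$$g:=g^0-t\rho(y)+\sum_\nu\tfrac12t_\nu\,\pi^+_{y_\nu,r_\nu},\qquad h:=h^0+\tfrac34te. \tag{5.3}$$

Then $c\le0$ on $Y_0$ and $c(\bar y)=0$. Every $\zeta\in Z(\bar y,1)$ belongs to $Z(\bar y)$ and satisfies $\zeta^T\nabla h^0_j(\bar y)\le-\frac34e_j$ for $j\in B$. By (P3),

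$$\Xi(\bar y,1,0,\zeta)=Q_{\bar\alpha}(\zeta)+2\sum_{j\in B}\zeta^T\nabla h^0_j(\bar y)\le-\tfrac32 .$$

On the other hand, for large $\nu$ we have $y_\nu\in Y(t_\nu)$ and $2g(t_\nu,y_\nu)/t_\nu^2=-1$. This contradicts Lemma 5.1 and completes the proof of Theorem 3.1. □

*Remark 5.1.* Under LICQ, condition (3.5) remains necessary if only standard semi-infinite parametrizations, with $h=h^0$, are admitted. The proof of Lemma 5.1 changes only $g$. So does the test for (3.2), which under LICQ also applies at isolated points.

For (3.3), keep $h=h^0$ in (5.3) and multiply $g-g^0$ by a constant $M>0$. Then $c\le0$ and $\xi\le0$. The proof of Corollary 3.1 gives $\hat y_\nu\in Y_B$ with $\hat y_\nu=y_\nu+O(t_\nu)$ and $g^0(\hat y_\nu)=O(t_\nu^2)$. Since $t_\nu=o(r_\nu)$, we get $g(t_\nu,\hat y_\nu)=g^0(\hat y_\nu)+\frac12Mt_\nu^2\ge t_\nu^2$ for large $M$, contradicting Lemma 5.1.

## 6. Second-Order Optimality Conditions

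We return to (1.1), with $f$ of class $C^2$, and put $\psi(x):=\max\{f(x)-f(0),v(x)\}$. Under the hypotheses of Proposition 4.1,

$$\psi'(0,d)=\max\{d^T\nabla f(0),\vartheta(d)\},\qquad C=\{d\mid d^T\nabla f(0)\le0,\ \vartheta(d)\le0\}.$$

If $\psi'(0,d)=0$, then $\psi''(0;d,w)$ is the larger of $w^T\nabla f(0)+d^T\nabla^2f(0)d$ and the maximum in (3.4). The first term is omitted if $d^T\nabla f(0)<0$, and the second if $\vartheta(d)<0$. Thus $\Delta(d)=\inf_w\psi''(0;d,w)$ is expressed through first and second derivatives of the data at $x=0$ and the active indices.

THEOREM 6.1. *Suppose that (A1)–(A4), (C1′), (C2) and (C3) hold.*

(i) *If $0$ is a local minimizer of (1.1), then $\psi'(0,\cdot)\ge0$ and $\Delta(d)\ge0$ for all $d\in C$.*

(ii) *The function $\psi$ satisfies the second-order growth condition at $0$ if and only if (2.2) holds. In that case there is $\varepsilon>0$ with $f(x)\ge f(0)+\varepsilon\|x\|^2$ for all feasible $x$ near $0$.*

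(iii) *Suppose in addition that $\psi'(0,\cdot)\ge0$ and $A(y)=\{\alpha(y)\}$ on $Y_0$. For $y\in Y_1(d)$ put*

$$\xi_d(y):=\sup_{\zeta\in Z(y,d)}D^2L(0,y,\alpha(y))[d,\zeta]^2.$$

*Then, for $d\in C$,*

$$\Delta(d)=\max\Big\{\lambda_0\,d^T\nabla^2f(0)d+\sum_{l=1}^m\lambda_l\,\xi_d(y_l)\Big\}.$$

*The maximum is over finite families $y_l\in Y_1(d)$ and weights $\lambda_l\ge0$ with $\sum_{l=0}^m\lambda_l=1$ and*

$$\lambda_0\nabla f(0)+\sum_{l=1}^m\lambda_l\nabla_xL(0,y_l,\alpha(y_l))=0.$$

*It is $-\infty$ if there are none.*

*Proof.* Parts (i) and (ii) follow from Propositions 2.1 and 4.1, because a local minimizer of (1.1) is a local minimizer of $\psi$.

For (iii), note that $\xi_d\le v''(0;d,0)$ on $Y_1(d)$. The supremum defining $\xi_d$ is therefore attained, since a quadratic function bounded above on a polyhedron attains its maximum. The argument leading to (4.7) applies to any convergent sequence in $Y_1(d)$ with nonisolated limit. It shows that $\xi_d$ is upper semicontinuous on $Y_1(d)$ and bounded below there, say by $-M$.

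Consider the pairs $(\nabla_xL(0,y,\alpha(y)),b)$ with $y\in Y_1(d)$ and $-M\le b\le\xi_d(y)$, included if $\vartheta(d)=0$. Add the pair $(\nabla f(0),d^T\nabla^2f(0)d)$ if $d^T\nabla f(0)=0$. The convex hull $\mathcal K$ of these pairs is compact, and

$$\psi''(0;d,w)=\max_{(a,b)\in\mathcal K}(a^Tw+b).$$

By the minimax theorem, $\Delta(d)=\max\{b\mid(0,b)\in\mathcal K\}$. This is the stated formula, because multiplying the stationarity equation by $d$ shows that any omitted term has weight zero. □

Part (iii) shows that the multiplier conditions of [18, Theorem 4.2] remain valid when strict complementarity and the manifold assumption are dropped, provided LICQ and (3.5) hold.

## 7. Examples

The first example shows that the faces in (3.5) cannot be ignored, even for a standard semi-infinite problem with polynomial data. It satisfies LICQ, quadratic growth in the lower level, and (2.2), at a point that is not a local minimizer.

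EXAMPLE 7.1. Let $Y(x)=[0,1]\times[0,2]$ and

$$f(x)=x_2^2-17x_1^3,\qquad g(x,y)=\tfrac12x_1^2-(y_2-y_1^2+x_1)^2-x_2y_1.$$

The set $Y_0$ is the arc $y_2=y_1^2$, and $g^0\le-\operatorname{dist}(\cdot,Y_0)^2$ on $Y(0)$. On the face $y_2=0$, however, $g^0=-y_1^4$, so (3.5) fails.

With $a_+:=\max\{a,0\}$, we have for small $x$

$$v(x)=\tfrac12x_1^2-\min_{0\le s\le1}\big\{(x_1-s^2)_+^2+x_2s\big\}.$$

The minimum equals $x_2$ if $x_2\le0$, and it lies between $0$ and $x_2|x_1|^{1/2}$ if $x_2\ge0$. It equals $(x_1)_+^2$ if $x_2\ge4|x_1|^{3/2}$, because $(1-u^2)_+^2+4u\ge1$ for $u\ge0$.

It follows that $v$ and $\psi$ are second-order directionally differentiable at $0$, with $\psi'(0,d)=(-d_2)_+$. Moreover, $\Delta(d)\ge2d_2^2$ if $d_2>0$, and $\Delta(d)\ge d_1^2$ if $d_2=0$. Thus (2.2) holds.

Nevertheless, at $x=(t,4t^{3/2})$ with small $t>0$ we have $v(x)=-\frac12t^2$ and $f(x)=-t^3$. So $0$ is not a local minimizer.

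The second example shows that (c) need not imply (b) without (A4).

EXAMPLE 7.2. For $x,y\in\mathbb R^3$, let $Y(x)$ be defined by

$$y_2-y_1y_3-x_2\le0,\qquad y_2+y_1y_3+x_2\le0,\qquad -1\le y_1\le1,\quad y_2\ge-1,\quad 0\le y_3\le1,$$

and let

$$g(x,y)=y_2y_3-y_1^2-y_2^2+x_3y_3-x_2y_3^2 .$$

Here $Y_0=\{(0,0)\}\times[0,1]$, and $g^0\le-y_1^2-y_2^2$ on $Y(0)$. MFCQ holds on $Y_0$. LICQ holds on $Y_0$ except at the origin, where the only multiplier is zero. Hence (A1)–(A3) and (C1)–(C3) hold, while (A4) fails at the origin.

Fix $\sigma\in(0,1)$, and let $x_2=\eta$ and $x_3=2\sigma\eta$ with $\eta\downarrow0$. Then

$$g=\eta\sigma^2-\eta(y_3-\sigma)^2+y_2y_3-y_1^2-y_2^2,\qquad y_2\le-|y_1y_3+\eta|.$$

The feasible point $(-\eta/\sigma,0,\sigma)$ has value $\eta\sigma^2-\eta^2/\sigma^2$. At a maximizer, each of the four nonpositive terms is therefore $O(\eta^2)$. This forces $y_3\to\sigma$, $y_2=O(\eta^2)$ and $y_1=-\eta/\sigma+o(\eta)$. Consequently

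$$v(x_1,\eta,2\sigma\eta)=\eta\sigma^2-\eta^2/\sigma^2+o(\eta^2). \tag{7.1}$$

For $d=(1,0,0)$ and $w=W(0,1,2\sigma)$ with $W>0$, this gives $v'(0,d)=0$ and $v''(0;d,w)=W\sigma^2$.

Now let $\sigma_\nu\downarrow0$ and $\eta_\nu=\sigma_\nu t_\nu$, where $t_\nu\downarrow0$ so fast that the remainder in (7.1) is $o(t_\nu^2)$. Put $w_\nu:=(2\sigma_\nu/t_\nu)(0,1,2\sigma_\nu)$. Then $t_\nu w_\nu\to0$, but

$$v(t_\nu d+\tfrac12t_\nu^2w_\nu)=\tfrac12t_\nu^2\,v''(0;d,w_\nu)-t_\nu^2+o(t_\nu^2).$$

Thus $v$ is not second-order epiregular at $0$.
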